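# The sharp Hölder exponent forced by the stepsize bound of a forward-backward linesearch for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Jailoka and Suantai analyzed a double forward-backward algorithm with a linesearch for minimizing a sum $f_1+f_2$ of convex functions. Their theorems assume stepsizes bounded away from zero, and they obtain the bound $\alpha_k\ge\min\{\sigma,\theta\delta/L\}$ when $\nabla f_1$ is $L$-Lipschitz. We study how far this Lipschitz assumption can be weakened. If the bound holds for all starting points, initial stepsizes $\sigma$ and admissible tolerances $\delta$, then $\nabla f_1$ is locally $1/2$-Hölder in the interior of $\operatorname{dom}f_2$. This holds in every Hilbert space, with no smoothness assumption on $f_2$. The exponent is sharp. In $\mathbb R^n$ with $n\ge2$, if $f_2$ is $C^\infty$ on an open set dense in its domain, we construct a strongly convex $f_1$ that satisfies the bound and whose gradient has no larger Hölder exponent on any open subset of that domain. With $\delta^q$ in place of $\delta$, $q\ge1$, the sharp exponent is $1/(1+q)$. Finally, if $f_2$ has a Lipschitz gradient on the whole space, the original bound holds for some $L$ exactly when the scalar function $\|\nabla(f_1+f_2)\|$ is Lipschitz.

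**Keywords:** convex minimization; forward-backward methods; linesearches; stepsize bounds; Hölder gradients; Moreau envelope

**Mathematics Subject Classification:** 65K05, 90C25, 26B25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\quad F(x):=f_1(x)+f_2(x)\tag{1.1}$$

under the following standing hypotheses, taken from [8].

- **(H1)** The functions $f_1,f_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, lower semicontinuous and convex, and $\operatorname{dom}f_2$ is a closed set contained in $\operatorname{dom}f_1$.
- **(H2)** The function $f_1$ is Fréchet differentiable on a neighborhood of $\operatorname{dom}f_2$, and $\nabla f_1$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}f_2$.

Splitting methods for (1.1) iterate the forward-backward operator

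$$T_\alpha x:=\operatorname{prox}_{\alpha f_2}(x-\alpha\nabla f_1(x)).$$

The classical theory [7] ties $\alpha$ to a Lipschitz constant of $\nabla f_1$. Bello Cruz and Nghia [4], following Tseng [12], instead take the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\alpha\|\nabla f_1(T_\alpha x)-\nabla f_1(x)\|\le\delta\|T_\alpha x-x\|.\tag{1.2}$$

Kankam, Pholasa and Cholamjiak [9] take two consecutive steps and test the larger of the two gradient increments. Hanjing, Jailoka and Suantai [8] test a weighted mean of the increments. We recall their Linesearch 3 and Method 5. The parameters $\theta\in(0,1)$ and $\mu\in(0,\frac12]$ are fixed throughout.

**Linesearch 1.** Given $x\in\operatorname{dom}f_2$, $\sigma>0$ and $\delta\in(0,\mu/4)$, let $a(x,\sigma,\delta)$ be the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ such that $z=T_\alpha x$ and $y=T_\alpha z$ satisfy

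$$\alpha\big[(1-\mu)\|\nabla f_1(y)-\nabla f_1(z)\|+\mu\|\nabla f_1(z)-\nabla f_1(x)\|\big]\le\delta\big(\|y-z\|+\|z-x\|\big).\tag{1.3}$$

**Method 1.** Choose $x_1=y_0\in\operatorname{dom}f_2$ and $\beta_k\ge0$. For $k\ge1$, compute

$$\alpha_k=a(x_k,\sigma,\delta),\qquad y_k=T_{\alpha_k}^2x_k,\qquad x_{k+1}=P_{\operatorname{dom}f_2}\big(y_k+\beta_k(y_k-y_{k-1})\big),$$

where $P_{\operatorname{dom}f_2}$ is the metric projection.

Suppose that (1.1) has a solution and that $\inf_k\alpha_k>0$. Then $\{x_k\}$ converges weakly to a solution if $\sum_k\beta_k<\infty$ [8, Theorem 3.3]. Moreover, $F(x_k)-\min F=O(1/k)$ if $\beta_k\equiv0$ and $\delta<\mu/8$ [8, Theorem 3.4]. These theorems do not assume a Lipschitz gradient. However, the only criterion given in [8] for their stepsize hypothesis does assume one: if $\nabla f_1$ is $L$-Lipschitz on $\operatorname{dom}f_2$, then $\alpha_k\ge\min\{\sigma,\theta\delta/L\}$ [8, Proposition 3.5].

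We ask how much smoothness this conclusion requires. For $q\ge1$, we say that $(f_1,f_2)$ has *property $(P_q)$ with constant $L>0$* if

$$a(x,\sigma,\delta)\ge\min\Big\{\sigma,\frac{\theta\delta^q}{L}\Big\}\qquad\text{for all }x\in\operatorname{dom}f_2,\ \sigma>0,\ \delta\in(0,\mu/4).\tag{$P_q$}$$

Since the starting point is arbitrary, $(P_1)$ is precisely the conclusion of [8, Proposition 3.5]. Each $(P_q)$ gives $\inf_k\alpha_k>0$ for every run of Method 1.

Earlier work on such bounds provides sufficient conditions. In finite dimensions, local Lipschitz continuity of $\nabla f_1$ near the solutions keeps the stepsizes of (1.2) bounded below along each forward-backward run [4, Proposition 4.4]. For $f_2=0$, Zhang and Yin [13] obtain the usual rates assuming a Lipschitz gradient only on the segments traced by gradient steps, and Mishkin et al. [11] develop related bounds using directional smoothness.

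The closest regularity results concern eikonal equations. Cannarsa and Cardaliaguet [6] prove semiconcavity with a power modulus when the coefficients are Hölder. Andersson, Shahgholian and Weiss [2] show that $C^1$ solutions of $|\nabla h-b(x)|^2=1$ with $b\in C^\gamma$ are $C^{1,\gamma/2}$, and that this is optimal. Boulmezaoud, Daniilidis and Lê [5, Section 3] study the regularity that a convex function inherits from its slope. They give a convex function on $\mathbb R^2$ whose gradient norm is locally $\gamma$-Hölder, while its gradient is locally $\gamma/2$-Hölder but not $\gamma$-Hölder near the origin. Thus the loss of half the exponent between a gradient norm and a gradient is a known phenomenon. These results do not concern linesearches or composite objectives.

We prove three results, which to our knowledge are new.

1. Property $(P_q)$ forces $\nabla f_1$ to be locally Hölder with exponent $1/(1+q)$ in the interior of $\operatorname{dom}f_2$ (Theorem 3.3).
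2. In $\mathbb R^n$ with $n\ge2$, no better modulus is forced on any open set where $f_2$ is $C^\infty$ (Theorem 3.5). In particular, for $f_2=\lambda\|\cdot\|_1$, the conclusion of [8, Proposition 3.5] can hold with $\nabla f_1$ nowhere locally Lipschitz.
3. If $f_2$ has a Lipschitz gradient on $\mathcal H$, then $(P_1)$ holds if and only if $\|\nabla F\|$ is Lipschitz (Theorem 3.7).

Section 2 collects the tools, and Section 3 proves these results. Section 4 applies them to the LASSO model and to squared $\ell_p$-norms.

## 2. Notations and tools

We write $B(x,r)$ for the closed ball, $I$ for the identity, and $\|u\|_{C^1}:=\sup|u|+\sup\|\nabla u\|$.

We use two standard facts from [3]. Proximity operators are firmly nonexpansive. Also, $\partial f_2$ has nonempty values and is locally bounded in the interior of $\operatorname{dom}f_2$. If $w\in\partial f_2(x)$, then $x=\operatorname{prox}_{\alpha f_2}(x+\alpha w)$, and hence

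$$\|T_\alpha x-x\|\le\alpha\|\nabla f_1(x)+w\|.\tag{2.1}$$

In the next two lemmas, $F:\mathcal H\to\mathbb R$ is any convex $C^1$ function. For $\lambda>0$, put

$$s(x):=\|\nabla F(x)\|,\qquad J_\lambda:=\operatorname{prox}_{\lambda F},\qquad F_\lambda(x):=\min_{y}\Big\{F(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},$$

and let $J_0:=I$.

**Lemma 2.1** ([3]; for (iii), see [1, Theorem 3.1.4]). *For $x\in\mathcal H$ and $\lambda>0$, the following hold.*

- (i) *$\nabla F_\lambda(x)=(x-J_\lambda x)/\lambda=\nabla F(J_\lambda x)$, and $\nabla F_\lambda$ is $1/\lambda$-Lipschitz.*
- (ii) *$s(J_\lambda x)\le s(x)$, and $t\mapsto J_tx$ is continuous on $[0,\infty)$.*
- (iii) *$F(x)-F_\lambda(x)=\frac12\int_0^\lambda s(J_tx)^2\,dt$.*

**Lemma 2.2.** *For $x,v\in\mathcal H$ and $\lambda>0$, we have $\|\nabla F_\lambda(x)-v\|\le\|\nabla F(x-\lambda v)-v\|$.*

*Proof.* Let $u=\nabla F_\lambda(x)=\nabla F(x-\lambda u)$. Monotonicity of $\nabla F$ gives $\langle\nabla F(x-\lambda v)-u,u-v\rangle\ge0$. Equivalently, $\|u-v\|^2\le\langle\nabla F(x-\lambda v)-v,u-v\rangle$. Now apply the Cauchy–Schwarz inequality. $\square$

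The last two tools are classical.

**Lemma 2.3.** *Let $u$ be a continuous map from $[0,b]$ to a normed space. If $\liminf_{h\downarrow0}\|u(t+h)-u(t)\|/h\le c$ for every $t\in[0,b)$, then $\|u(b)-u(0)\|\le cb$.*

*Proof.* For $c'>c$, there is a largest $t\in[0,b]$ with $\|u(t)-u(0)\|\le c't$. The hypothesis rules out $t<b$. Let $c'\downarrow c$. $\square$

**Lemma 2.4.** *Let $n\ge2$, and let $X$ be a $C^\infty$ vector field near $b\in\mathbb R^n$ with $X(b)\ne0$. Near $b$ there is a $C^\infty$ function $\xi$ such that $\xi(b)=0$, $\|\nabla\xi(b)\|=1$ and $\langle\nabla\xi,X\rangle\equiv0$.*

*Proof.* By the flow-box theorem [10, Theorem 9.22], $X$ is the first coordinate field of a smooth chart centered at $b$. Take a suitable multiple of the second coordinate. $\square$

## 3. Stepsize bounds and regularity analysis

Throughout this section, $q\ge1$ and

$$\nu:=\frac1{1+q}\in\Big(0,\frac12\Big],\qquad\text{so that}\qquad\frac{1-\nu}{q}=\nu.$$

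We first reduce the two-step test to an estimate for one step. We say that $(Q_q)$ holds with constant $L>0$ if

$$\alpha\|\nabla f_1(T_\alpha x)-\nabla f_1(x)\|\le(L\alpha)^{1/q}\|T_\alpha x-x\|\qquad\text{for all }x\in\operatorname{dom}f_2,\ 0<\alpha\le\frac{8^{-q}}L.\tag{$Q_q$}$$

**Lemma 3.1.**

- (i) *If (1.3) holds with $\delta\in(0,\mu/4)$, then $\alpha\|\nabla f_1(z)-\nabla f_1(x)\|\le(3\delta/\mu)\|z-x\|$.*
- (ii) *$(Q_q)$ with constant $L$ implies $(P_q)$ with constant $L$.*
- (iii) *$(P_q)$ with constant $L$ implies $(Q_q)$ with constant $L':=(3/\mu)^qL/\theta$.*

*Proof.* (i) Put $d=\nabla f_1(z)-\nabla f_1(x)$. Nonexpansiveness of the proximity operator gives $\|y-z\|\le\|z-x\|+\alpha\|d\|$. Hence (1.3) implies $(\mu-\delta)\alpha\|d\|\le2\delta\|z-x\|$. The claim follows because $\mu-\delta>3\mu/4$.

(ii) Let $\alpha\le\delta^q/L$. Since $\delta<1/8$, we may apply $(Q_q)$ at $x$ and at $T_\alpha x$, and this gives (1.3). Every rejected stepsize therefore exceeds $\delta^q/L$. So the output either equals $\sigma$ or exceeds $\theta\delta^q/L$.

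(iii) Given $0<\alpha\le8^{-q}/L'$, take $\sigma=\alpha$ and

$$\delta=(L\alpha/\theta)^{1/q}=\frac\mu3(L'\alpha)^{1/q}\le\frac\mu{24}.$$

Then $(P_q)$ gives $a(x,\alpha,\delta)\ge\alpha$, so the first trial is accepted. Apply (i). $\square$

**Remark 3.2.** For the same range of $\delta$, Lemma 3.1 also holds for the test (1.2) and for the test of [9], which has a maximum in place of the weighted mean in (1.3). Indeed, (i) is immediate for the first test, the second test implies (1.3), and the proofs of (ii) and (iii) are unchanged. The three theorems below therefore apply to those linesearches too.

Our first theorem limits how rough the gradient can be. In the proof, we repeatedly replace a pair of points by a pair at half the distance, while losing little of the difference between their gradients.

**Theorem 3.3.** *Assume (H1), (H2) and $(P_q)$. For every interior point $\bar x$ of $\operatorname{dom}f_2$, there are $r,C>0$ such that*

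$$\|\nabla f_1(u)-\nabla f_1(v)\|\le C\|u-v\|^{1/(1+q)}\qquad\text{for all }u,v\in B(\bar x,r).$$

*Proof.* By Lemma 3.1, $(Q_q)$ holds with some constant $L'$. By (2.1), there are a ball $B=B(\bar x,R)\subset\operatorname{dom}f_2$ and $G>0$ such that, with $A:=2G(L')^{1/q}$,

$$\|T_\alpha x-x\|\le G\alpha,\qquad\|\nabla f_1(T_\alpha x)-\nabla f_1(x)\|\le\frac A2\alpha^{1/q}\tag{3.1}$$

for $x\in B$ and $0<\alpha\le8^{-q}/L'$. Choose $\bar r>0$ so small that

$$\bar r^{1-\nu}\le\frac{8^{-q}}{L'},\qquad2\bar r+\frac{G\bar r^{1-\nu}}{1-2^{\nu-1}}\le R.\tag{3.2}$$

Let $u_0\ne v_0$ belong to $B(\bar x,\bar r/2)$, and set $r_j=2^{-j}\|u_0-v_0\|$. We construct points $u_j,v_j\in B$ such that, with $d_j:=\nabla f_1(u_j)-\nabla f_1(v_j)$ and $C_0:=A+(1+A)^2/2$,

$$\|u_j-v_j\|=r_j,\qquad\|u_{j+1}-u_j\|\le Gr_j^{1-\nu},\qquad\|d_{j+1}\|\ge\|d_j\|-C_0r_j^\nu.\tag{3.3}$$

Suppose that the points up to index $j$ have been constructed. Take $\alpha=r_j^{1-\nu}$, so that $\alpha^{1/q}=r_j^\nu$ and $\alpha r_j^\nu=r_j$. Put

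$$u'=T_\alpha u_j,\qquad v'=T_\alpha v_j,\qquad w=u'-v',\qquad d=\nabla f_1(u')-\nabla f_1(v').$$

By (3.1), $\|d-d_j\|\le Ar_j^\nu$. Firm nonexpansiveness gives $\|w\|^2\le\langle u_j-v_j-\alpha d_j,w\rangle$. Consequently,

$$\alpha\langle d,w\rangle\le(1+A)r_j\|w\|-\|w\|^2\le\frac{(1+A)^2}4r_j^2,$$

and therefore

$$\langle d,w\rangle\le\frac{(1+A)^2}4r_j^{1+\nu}.\tag{3.4}$$

Choose a unit vector $e$ with $\langle d,e\rangle=\|d\|$, and define

$$u_{j+1}=u',\qquad v_{j+1}=u'-r_{j+1}e.$$

By (3.1) and (3.2),

$$\|u_{j+1}-\bar x\|\le\frac{\bar r}2+G\sum_{i=0}^jr_i^{1-\nu}\le R-\bar r.$$

Both new points thus lie in $B$, and the distance conditions in (3.3) hold.

Adding the three gradient inequalities of the convex function $f_1$ around the cycle $v_{j+1},u',v'$ gives

$$\langle\nabla f_1(v_{j+1}),r_{j+1}e\rangle-\langle\nabla f_1(u'),w\rangle+\langle\nabla f_1(v'),w-r_{j+1}e\rangle\le0.$$

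Together with (3.4), this yields

$$\langle\nabla f_1(v_{j+1})-\nabla f_1(v'),e\rangle\le\frac{\langle d,w\rangle}{r_{j+1}}\le\frac{(1+A)^2}2r_j^\nu.$$

It follows that

$$\|d_{j+1}\|\ge\langle d_{j+1},e\rangle\ge\|d\|-\frac{(1+A)^2}2r_j^\nu\ge\|d_j\|-C_0r_j^\nu,$$

which completes the construction.

By (3.3), $\{u_j\}$ and $\{v_j\}$ converge in norm to the same point of $B$. Continuity of $\nabla f_1$ gives $d_j\to0$. Summing the last inequality of (3.3), we obtain

$$\|d_0\|\le\frac{C_0}{1-2^{-\nu}}\|u_0-v_0\|^\nu.\qquad\square$$

We next show that this modulus is optimal. Let $\mathcal H=\mathbb R^n$ with $n\ge2$, and fix the following data:

- **(D1)** a proper lower semicontinuous convex function $f_2$ with closed domain, and a nonempty open set $W\subset\operatorname{dom}f_2$ on which $f_2$ is $C^\infty$;
- **(D2)** a function $f^0\in C^\infty(\mathbb R^n)$ with $m_0I\preceq\nabla^2f^0\preceq L_0I$, where $m_0>0$, and a number $L>L_0$;
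- **(D3)** a function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)=o(r^\nu)$ as $r\downarrow0$.

Write $T^f_\alpha$ for the forward-backward operator of $(f,f_2)$. Call $f$ *admissible* if $f-f^0\in C_c^\infty(\mathbb R^n)$, if $\nabla^2f\succeq mI$ for some $m>m_0/2$, and if for some $K<L^{1/q}$

$$\alpha\|\nabla f(T^f_\alpha x)-\nabla f(x)\|\le K\alpha^{1/q}\|T^f_\alpha x-x\|\qquad\text{for all }x\in\operatorname{dom}f_2,\ 0<\alpha\le1/L_0.\tag{3.5}$$

The function $f^0$ is admissible with $K=L_0^{1/q}$, because $L_0\alpha\le(L_0\alpha)^{1/q}$ in this range.

The next lemma inserts a narrow smoothed kink along a hypersurface tangent to the descent direction. Forward-backward steps move almost parallel to this hypersurface, so the constant in (3.5) changes little.

**Lemma 3.4.** *Let $f$ be admissible, let $U\subset W$ be open and nonempty, and let $N,\eta>0$. There are an admissible $\tilde f$ and distinct points $b,b'\in U$ such that*

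$$\|\tilde f-f\|_{C^1}\le\eta,\qquad\|\nabla\tilde f(b')-\nabla\tilde f(b)\|>N\omega(\|b'-b\|).$$

*Proof.* **Step 1: the perturbation.** The function $\Phi=f+f_2$ is strongly convex, so there is $b\in U$ with $\nabla\Phi(b)\ne0$. Let $\xi$ be given by Lemma 2.4 for $X=\nabla\Phi$. Choose $\kappa,c>0$ such that $V:=B(b,2\kappa)$ lies in $U$ and in the open domain of $\xi$, and $\|\nabla\Phi\|\ge c$ on $V$. Let $\chi:\mathbb R^n\to[0,1]$ be a $C^\infty$ function that equals $1$ near $b$ and is supported in $S:=B(b,\kappa)$.

For $\varepsilon,\rho\in(0,1]$, define

$$\psi(t)=\varepsilon\rho^\nu\sqrt{\rho^2+t^2},\qquad u=\chi\cdot(\psi\circ\xi),\qquad\tilde f=f+u,$$

with $u=0$ outside $S$. Below, $C$ denotes constants that may depend on the objects already fixed, but not on $\varepsilon$, $\rho$, $\alpha$ or the variable points. We have

$$|\psi'|\le\varepsilon\rho^\nu,\qquad0\le\psi''\le\varepsilon\rho^{\nu-1},\qquad\nabla u=\psi(\xi)\nabla\chi+\psi'(\xi)\chi\nabla\xi.\tag{3.6}$$

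The only term of $\nabla^2u$ that contains $\psi''$ is $\chi\psi''(\xi)\nabla\xi\nabla\xi^{\top}$, which is positive semidefinite. Hence

$$\|u\|_{C^1}\le C\varepsilon\rho^\nu,\qquad\nabla^2u\succeq-C\varepsilon I.\tag{3.7}$$

For $x,z\in V$, (3.6) also gives

$$\|\nabla u(z)-\nabla u(x)\|\le C\varepsilon\|z-x\|+C|\psi'(\xi(z))-\psi'(\xi(x))|.\tag{3.8}$$

We take $\varepsilon$ small enough that $\|\nabla u\|\le c/2$ for all $\rho\in(0,1]$.

**Step 2: the linesearch estimate.** Let $x\in\operatorname{dom}f_2$ and $0<\alpha\le1/L_0$, and note that $\alpha\le C\alpha^{1/q}$. Put $z=T^{\tilde f}_\alpha x$, $z_0=T^f_\alpha x$ and $\Delta=\|z-x\|$. Then

$$\|z-z_0\|\le\alpha\|\nabla u(x)\|\le C\varepsilon\alpha.\tag{3.9}$$

If neither $x$ nor $z$ lies in $S$, then $z=z_0$ and $\nabla u$ vanishes at both points. In this case the inequality in (3.5) holds for $\tilde f$ with the same $K$.

Suppose now that $x$ or $z$ lies in $S$. We claim that

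$$\alpha\le C\Delta,\qquad\alpha\|\nabla u(z)-\nabla u(x)\|\le C\varepsilon\alpha^{1/q}\Delta.\tag{3.10}$$

If $\Delta\ge\kappa$, this follows from $\alpha\le1/L_0$ and (3.7). If $\Delta<\kappa$, both points lie in $V$, and the optimality condition defining $z$ reads

$$x-z=\alpha\big[\nabla\Phi(x)+\nabla u(x)+\nabla f_2(z)-\nabla f_2(x)\big].\tag{3.11}$$

The bracket is bounded, so $\Delta\le C\alpha$. Since $\nabla f_2$ is Lipschitz on $V$, we also get $c\alpha/2\le\Delta+C\alpha\Delta\le C\Delta$. This is the first inequality in (3.10).

Next, Taylor's formula, (3.11) and $\langle\nabla\xi(x),\nabla\Phi(x)\rangle=0$ give

$$|\xi(z)-\xi(x)|\le|\langle\nabla\xi(x),z-x\rangle|+C\Delta^2\le C\alpha(\rho^\nu+\alpha).\tag{3.12}$$

Put $\tau=\alpha/\rho^{1-\nu}$, so that $\rho^\nu\tau^{1/q}=\alpha^{1/q}$. If $\tau\ge1$, then

$$|\psi'(\xi(z))-\psi'(\xi(x))|\le2\varepsilon\rho^\nu\le2\varepsilon\alpha^{1/q}.$$

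If $\tau<1$, then $\alpha<\rho^{1-\nu}\le\rho^\nu$, because $\nu\le1/2$. In this case (3.6) and (3.12) give

$$|\psi'(\xi(z))-\psi'(\xi(x))|\le C\varepsilon\rho^{2\nu-1}\alpha=C\varepsilon\rho^\nu\tau\le C\varepsilon\alpha^{1/q}.$$

In both cases, (3.8) yields $\|\nabla u(z)-\nabla u(x)\|\le C\varepsilon\alpha^{1/q}$. Combined with $\alpha\le C\Delta$, this proves (3.10).

By (3.9) and (3.10), $\|z-z_0\|\le C\varepsilon\Delta$. The gradient of the admissible function $f$ is globally Lipschitz. Therefore

$$\begin{aligned}\alpha\|\nabla\tilde f(z)-\nabla\tilde f(x)\|&\le K\alpha^{1/q}\|z_0-x\|+C\alpha\|z-z_0\|+\alpha\|\nabla u(z)-\nabla u(x)\|\\&\le(K+C\varepsilon)\alpha^{1/q}\Delta.\end{aligned}$$

In view of this estimate and (3.7), we can fix $\varepsilon>0$ such that $\tilde f$ is admissible for every $\rho\in(0,1]$.

**Step 3: the choice of $\rho$.** Let $b'=b+\rho\nabla\xi(b)$, so that $\|b'-b\|=\rho$. As $\rho\downarrow0$, we have $\xi(b')=\rho+O(\rho^2)$. Since $\chi=1$ near $b$,

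$$\nabla u(b)=0,\qquad\|\nabla u(b')\|=(1+o(1))\frac{\varepsilon\rho^\nu}{\sqrt2},\qquad\|\nabla f(b')-\nabla f(b)\|=O(\rho).$$

For sufficiently small $\rho$, it follows that $b'\in U$ and

$$\|\nabla\tilde f(b')-\nabla\tilde f(b)\|\ge\frac{\varepsilon\rho^\nu}2>N\omega(\rho).$$

For small $\rho$, (3.7) also gives $\|u\|_{C^1}\le\eta$. $\square$

**Theorem 3.5.** *Let $n\ge2$, $q\ge1$ and $\eta>0$, and assume (D1)–(D3). There is a strongly convex function $f_1\in C^1(\mathbb R^n)$ with $\|f_1-f^0\|_{C^1}\le\eta$ such that:*

- (i) *$(f_1,f_2)$ satisfies (H1), (H2) and $(P_q)$ with constant $L$;*
- (ii) *for every nonempty open set $U\subset W$,*
$$\sup_{x,y\in U,\ x\ne y}\frac{\|\nabla f_1(x)-\nabla f_1(y)\|}{\omega(\|x-y\|)}=\infty.$$

*Proof.* We use the classical method of condensation of singularities. Let $U_1,U_2,\dots$ list the open balls in $W$ with rational center and radius, each appearing infinitely often.

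Starting from $f^0$, apply Lemma 3.4 repeatedly. This gives admissible functions $f^j$ and distinct points $b_j,b_j'\in U_j$ such that, with $\omega_j:=\omega(\|b_j'-b_j\|)$,

$$\|f^j-f^{j-1}\|_{C^1}\le2^{-j}\min\{\eta,\omega_1,\dots,\omega_{j-1}\},\qquad\|\nabla f^j(b_j')-\nabla f^j(b_j)\|>(j+2)\omega_j.$$

The functions $f^j$ and their gradients converge uniformly. Their limit $f_1$ is $C^1$ and $m_0/2$-strongly convex. It satisfies $\|f_1-f^0\|_{C^1}\le\eta$, and $\|f_1-f^j\|_{C^1}\le\omega_j$ for $j\ge1$. Thus

$$\|\nabla f_1(b_j')-\nabla f_1(b_j)\|>j\omega_j,$$

which proves (ii).

Hypothesis (H1) is clear, and (H2) follows by compactness. For fixed $x$ and $\alpha$, we have $T^{f^j}_\alpha x\to T^{f_1}_\alpha x$. Hence (3.5) passes to the limit with $K=L^{1/q}$. This gives $(Q_q)$ with constant $L$, and Lemma 3.1(ii) proves (i). $\square$

We now identify the condition that replaces Lipschitz continuity of $\nabla f_1$ when $f_2$ has a Lipschitz gradient. We use the notation $s$, $J_\lambda$, $F_\lambda$ of Section 2. Inequality (3.14) below is a convex, dimension-free counterpart of the eikonal estimates cited in the introduction.

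**Lemma 3.6.** *Let $F:\mathcal H\to\mathbb R$ be convex and $C^1$, and let $\ell>0$. If $s$ is $\ell$-Lipschitz, then for all $x,y\in\mathcal H$ and $\lambda>0$,*

$$\|\nabla F(x)-\nabla F_\lambda(x)\|\le\ell\lambda s(x),\tag{3.13}$$

$$\|\nabla F(x)-\nabla F(y)\|^2\le4\ell\,(s(x)+s(y))\|x-y\|.\tag{3.14}$$

*Conversely, if (3.13) holds for all $x\in\mathcal H$ and all $\lambda$ in some interval $(0,\lambda_0]$, then $s$ is $\ell$-Lipschitz.*

*Proof.* Put $D_\lambda=F-F_\lambda$. Suppose that $s$ is $\ell$-Lipschitz. Lemma 2.1 and nonexpansiveness of $J_t$ give

$$|D_\lambda(x)-D_\lambda(y)|\le\frac12\int_0^\lambda|s(J_tx)^2-s(J_ty)^2|\,dt\le\frac{\ell\lambda}2(s(x)+s(y))\|x-y\|.$$

Dividing by $\|x-y\|$ and letting $y\to x$ proves (3.13). Since $\nabla F_\lambda$ is $1/\lambda$-Lipschitz, we deduce that

$$\|\nabla F(x)-\nabla F(y)\|\le\ell\lambda(s(x)+s(y))+\frac{\|x-y\|}\lambda.$$

Taking the infimum over $\lambda$ proves (3.14).

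Conversely, (3.13) implies $|D_\lambda(x)-D_\lambda(y)|\le\ell\lambda\|x-y\|\max_{[x,y]}s$. By Lemma 2.1, $D_\lambda/\lambda\to s^2/2$ pointwise as $\lambda\downarrow0$. Hence

$$|s(x)^2-s(y)^2|\le2\ell\|x-y\|\max_{[x,y]}s.$$

For $\varepsilon>0$, the function $s_\varepsilon=\sqrt{s^2+\varepsilon}$ therefore satisfies

$$\limsup_{y\to x}\frac{|s_\varepsilon(y)-s_\varepsilon(x)|}{\|y-x\|}\le\frac{\ell s(x)}{s_\varepsilon(x)}\le\ell.$$

By Lemma 2.3 applied along segments, $s_\varepsilon$ is $\ell$-Lipschitz. Let $\varepsilon\downarrow0$. $\square$

**Theorem 3.7.** *Assume (H1) and (H2), and let $f_2:\mathcal H\to\mathbb R$ have an $M$-Lipschitz gradient, where $M\ge0$.*

- (i) *If $\|\nabla F\|$ is $\ell$-Lipschitz with $\ell>0$, then $(P_1)$ holds with constant $4(\ell+M)$.*
- (ii) *If $(P_1)$ holds with constant $L$, then $\|\nabla F\|$ is Lipschitz with constant $3L/(\mu\theta)+M$.*
- (iii) *Let $f_2=0$. Suppose that there are $\sigma,c>0$ such that $\limsup_{\delta\downarrow0}a(x,\sigma,\delta)/\delta>c$ for every $x\in\mathcal H$. Then $\|\nabla F\|$ is Lipschitz with constant $3/(\mu c)$, and so $(P_1)$ holds.*

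*Proof.* For $x\in\mathcal H$ and $\alpha>0$, write

$$z=T_\alpha x=x-\alpha v,\qquad p=J_\alpha x=x-\alpha u,$$

where $v=\nabla f_1(x)+\nabla f_2(z)$ and $u=\nabla F(p)=\nabla F_\alpha(x)$. By (2.1) and the assumption on $f_2$,

$$\|v\|\le s(x),\qquad\|v-\nabla F(x)\|\le M\alpha\|v\|,\qquad\nabla F(z)-v=\nabla f_1(z)-\nabla f_1(x).\tag{3.15}$$

(i) Put $\Lambda=\ell+M$, and let $\alpha\le1/(32\Lambda)$. From (3.13) and (3.15),

$$\|u-v\|\le\Lambda\alpha s(x),\qquad\|z-p\|\le\Lambda\alpha^2s(x).$$

Moreover, $s(p)\le s(x)$ and $s(z)\le s(p)+\ell\|z-p\|\le(1+2^{-10})s(x)$. Applying (3.14) to $z$ and $p$ gives

$$\|\nabla F(z)-u\|\le\sqrt{8+2^{-8}}\,\Lambda\alpha s(x)\le2.83\,\Lambda\alpha s(x).$$

Also, $s(x)\le(1+M\alpha)\|v\|\le\frac{33}{32}\|v\|$. Therefore

$$\|\nabla f_1(z)-\nabla f_1(x)\|=\|\nabla F(z)-v\|\le3.83\cdot\frac{33}{32}\,\Lambda\alpha\|v\|\le4\Lambda\|z-x\|.$$

This is $(Q_1)$ with constant $4\Lambda$, and Lemma 3.1(ii) applies.

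(ii) By Lemma 3.1(iii), $(Q_1)$ holds with $L'=3L/(\mu\theta)$. For $\alpha\le1/(8L')$, Lemma 2.2 and (3.15) give

$$\|u-v\|\le\|\nabla F(z)-v\|\le L'\alpha s(x).$$

Hence $\|\nabla F_\alpha(x)-\nabla F(x)\|\le(L'+M)\alpha s(x)$. The converse part of Lemma 3.6 proves the claim.

(iii) Put $\ell=3/(\mu c)$. We first show that, for every $x$,

$$\liminf_{h\downarrow0}\frac{\|\nabla F(x-h\nabla F(x))-\nabla F(x)\|}h\le\ell s(x).\tag{3.16}$$

Let $g=\nabla F(x)$, and choose $\delta_j\downarrow0$ with $h_j:=a(x,\sigma,\delta_j)\ge c\delta_j$. By Lemma 3.1(i),

$$\|\nabla F(x-h_jg)-g\|\le\frac{3\delta_j}\mu s(x)\le\ell h_js(x).$$

If $\inf_jh_j=0$, this proves (3.16). Otherwise, the $h_j$ take finitely many values, and one value $h$ occurs infinitely often. Then $\nabla F(x-hg)=g$. The set $\{\nabla F=g\}$ is convex, being the set of minimizers of $F-\langle g,\cdot\rangle$. So $\nabla F=g$ on the segment $[x,x-hg]$, and (3.16) holds again.

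Now fix $x$ and set $w(t)=\nabla F(J_tx)$ for $t\ge0$. We have $x-(t+h)w(t)=J_tx-hw(t)$. Lemma 2.2, with $\lambda=t+h$ and $v=w(t)$, thus gives

$$\|w(t+h)-w(t)\|\le\|\nabla F(J_tx-hw(t))-w(t)\|.$$

By (3.16) at $J_tx$,

$$\liminf_{h\downarrow0}\frac{\|w(t+h)-w(t)\|}h\le\ell s(J_tx)\le\ell s(x).$$

Lemma 2.3 yields $\|w(\lambda)-w(0)\|\le\ell\lambda s(x)$, which is (3.13). Lemma 3.6 and part (i) complete the proof. $\square$

**Remark 3.8.** Three observations clarify the scope of these theorems.

(a) *A bound for a single tolerance forces no prescribed modulus of continuity.* Fix $\delta\in(0,\mu/4)$. Let $h:\mathbb R\to[0,\delta/2]$ be continuous, nondecreasing and zero on $(-\infty,1]$. Take $f_2=0$ and $f_1'(x)=x+h(x)$. For $\alpha\le\delta/2$, we have

$$|h(T_\alpha x)-h(x)|\le\frac\delta2|f_1'(x)|.$$

Indeed, the left side vanishes if $x\le1$, and $f_1'(x)>1$ otherwise. Hence (1.2) holds at every point, and so does (1.3). This gives $a(x,\sigma,\delta)\ge\min\{\sigma,\theta\delta/2\}$ for all $x$ and $\sigma$. Yet $h(1+r)$ may tend to zero arbitrarily slowly as $r\downarrow0$.

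(b) *It matters that $f_2$ is fixed.* Suppose that $f_1$ is finite on $\mathcal H$ and that $(P_1)$ holds with the same $L$ for every continuous linear $f_2$. Given $x$, $y$ and $\alpha$, one such $f_2$ makes $T_\alpha x=y$. By Lemma 3.1(iii), $\nabla f_1$ is then Lipschitz.

(c) *The Hölder condition is necessary but not sufficient.* On $\mathbb R$, the function $f_1(x)=|x|^{3/2}$ has a $1/2$-Hölder derivative. With $f_2=0$, it fails $(P_1)$ by Theorem 3.7(ii).

## 4. Applications

### 4.1. The LASSO model

The experiments in [8] use the regularizer $f_2=\lambda\|\cdot\|_1$ with a least-squares data term. When the matrix is injective, an arbitrarily small perturbation of the data term can destroy local Lipschitz continuity of the gradient everywhere, while changing the constant in the stepsize bound arbitrarily little.

**Corollary 4.1.** *Let $n\ge2$, let $A\in\mathbb R^{m\times n}$ be injective, and let $b\in\mathbb R^m$. Put $f^0(x)=\frac12\|Ax-b\|^2$ and $f_2=\lambda\|\cdot\|_1$ with $\lambda\ge0$. For every $L>\|A\|^2$ and $\eta>0$, there is a strongly convex $f_1\in C^1(\mathbb R^n)$ with $\|f_1-f^0\|_{C^1}\le\eta$ such that:*

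- (i) *every run of Method 1 satisfies $\alpha_k\ge\min\{\sigma,\theta\delta/L\}$ for all $k$;*
- (ii) *$\nabla f_1$ is locally $1/2$-Hölder, but is not Hölder with any exponent greater than $1/2$ on any nonempty open set.*

*Proof.* Apply Theorem 3.5 with $q=1$, the dense open set $W=\{x:x_i\ne0\text{ for all }i\}$, and $\omega(r)=\sqrt r/\log(2+1/r)$. This gives (i). It also gives the negative part of (ii), since for each $\gamma>1/2$ the ratio $r^\gamma/\omega(r)$ is bounded on $(0,1]$. The positive part of (ii) follows from Theorem 3.3. $\square$

The convergence and complexity theorems of [8] therefore apply to these problems, although no criterion based on local Lipschitz continuity of $\nabla f_1$ covers them. The same argument applies inside any closed convex set with nonempty interior, if $f_2$ is its indicator function.

### 4.2. Squared $\ell_p$-norms

The exponents of Theorem 3.3 are also attained by a familiar family of functions.

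**Example 4.2.** Let $n\ge2$, $1<p<2$ and $q\ge1$. On Euclidean $\mathbb R^n$, take $f_1(x)=\frac12\|x\|_p^2$ and $f_2=0$. Then

$$(P_q)\text{ holds}\iff p\ge1+\frac1{1+q}.$$

In particular, the conclusion of [8, Proposition 3.5] holds for some $L$ exactly when $p\ge3/2$, although none of these functions has a Lipschitz gradient.

*Proof.* Put $\gamma=p-1$ and $\varphi(t)=\operatorname{sgn}(t)|t|^\gamma$. Then

$$\nabla f_1(x)=\|x\|_p^{2-p}\big(\varphi(x_1),\dots,\varphi(x_n)\big).$$

Let $e_1,e_2$ be the first two coordinate vectors. For $t>0$, the second coordinate of $\nabla f_1(e_1+te_2)-\nabla f_1(e_1)$ is at least $t^\gamma$. By Theorem 3.3, $(P_q)$ therefore requires $\gamma\ge1/(1+q)$.

Conversely, suppose that $\gamma\ge1/(1+q)$. Set $\zeta=\min\{1,\gamma/(1-\gamma)\}$, so that $\zeta\ge\max\{\gamma,1/q\}$. The quantity $|1-\varphi(1-\tau)|$ is at most $\tau$ for $0\le\tau\le1$, and at most $2\tau^\gamma$ for $\tau>1$. It is thus always at most $2\tau^\zeta$. Taking $\tau=\alpha|t|^{\gamma-1}$, we obtain, for $0<|t|\le1$ and $0<\alpha\le1$,

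$$|\varphi(t-\alpha\varphi(t))-\varphi(t)|\le2\alpha^\zeta|t|^{\gamma-\zeta(1-\gamma)}\le2\alpha^{1/q}.\tag{4.1}$$

The left side vanishes at $t=0$.

By homogeneity, it suffices to verify $(Q_q)$ when $\|x\|_p=1$. Then $g=\nabla f_1(x)$ satisfies $|g_i|\le1$ and $\|g\|\ge\|g\|_{p/(p-1)}=1$. Also, $\|x-\alpha g\|_p^{2-p}=1+O(\alpha)$ as $\alpha\downarrow0$, uniformly in $x$. By (4.1), there are $C,\bar\alpha>0$, independent of $x$, such that

$$\|\nabla f_1(x-\alpha g)-g\|\le C\alpha^{1/q}\|g\|\qquad\text{for }0<\alpha\le\bar\alpha.$$

This gives $(Q_q)$ for a sufficiently large $L$, and Lemma 3.1(ii) gives $(P_q)$. $\square$

## 5. Conclusions

The Lipschitz assumption behind the stepsize bound of [8] can be weakened, but only to a definite extent. When the bound holds for all starting points, initial stepsizes and admissible tolerances, it forces a locally $1/2$-Hölder gradient in the interior of $\operatorname{dom}f_2$. In $\mathbb R^n$ with $n\ge2$, it forces no better modulus on any open set where $f_2$ is $C^\infty$. If $f_2$ has a Lipschitz gradient on $\mathcal H$, the bound is equivalent, up to its constant, to Lipschitz continuity of $\|\nabla F\|$. We have not addressed regularity at the boundary of $\operatorname{dom}f_2$, or an analogue of this last equivalence for nonsmooth $f_2$.
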